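# Optimal Row Probabilities for the Randomized Kaczmarz Algorithm on Random Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The row probabilities of the Randomized Kaczmarz Algorithm can be chosen by a semidefinite program (SDP) that optimizes a bound on the convergence rate. This note determines what such optimization achieves when the $m$ row directions are independent and uniform on the sphere of $\mathbb R^n$ and $n\to\infty$. For $m/n^2\to\alpha\in(0,1)$, we find the asymptotic value of the SDP, the limiting law of the optimal probabilities, and the fraction of them that are exactly zero. In the same regime we find the best exact mean-square rate over all distributions, up to $o(n^{-2})$. To this accuracy it is attained by the D-optimal design, which had been proposed as a cheap substitute for the SDP, and not by the SDP solution. For $(1+\varepsilon)n\le m=o(n^2)$, uniform sampling is asymptotically optimal for both criteria.

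## I. Problem Statement

Consider a consistent linear system whose matrix $A\in\mathbb R^{m\times n}$ has full column rank and rows $a_i^T$, and put $b_i=a_i/\|a_i\|_2$. At each step, the Randomized Kaczmarz Algorithm (RKA) draws an index $i$ with probability $p_i$ and projects onto the $i$-th hyperplane. This multiplies the error $e_k$ by $P_i=I-b_ib_i^T$.

Strohmer and Vershynin [1] took $p_i\propto\|a_i\|_2^2$, and the optimality of this choice was disputed in [2]. Dai, Soltanalian and Pelckmans [3] showed that
$$\mathbb E\|e_k\|_2^2\le(1-t(p))^k\|e_0\|_2^2,\qquad t(p)=\frac{\lambda_{\min}(S(p))}{n},\qquad S(p)=n\sum_ip_ib_ib_i^T .$$
Their Optimized RKA (ORKA) uses a maximizer $\hat p$ of $t$, computed by an SDP. As a cheaper substitute they suggested a D-optimal design $p^D$, that is, a maximizer of $\det S(p)$. On a $200\times20$ system with uniformly random row directions, they found that 34% of the entries of $\hat p$ vanish.

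The SDP was extended to other projection methods in [4]. In [5], the exact rate
$$\rho(p)=\lim_{k\to\infty}\Big(\max_{\|e_0\|_2=1}\mathbb E\|e_k\|_2^2\Big)^{1/k}$$
was identified as the largest eigenvalue of the map $X\mapsto\sum_ip_iP_iXP_i$, and was minimized numerically. In [6], measures of the distance of a frame from having $S(p)=I$ were compared, and the probability that $S(p)=I$ is attainable was bounded. To our knowledge, the optimal rates and the sparsity of $\hat p$ have not been determined for the random model of [3].

We work in that model: **the $b_i$ are independent and uniform on the unit sphere.** Neither $1-t(p)$ nor $\rho(p)$ can be smaller than $1-1/n$. All that can be optimized is therefore the pair of losses $\Lambda,\Delta\ge0$ defined by
$$1-t(p)=1-\frac1n+\frac{\Lambda(p)}{n^{3/2}},\qquad \rho(p)=1-\frac1n+\frac{\Delta(p)}{n^2}.$$
We prove the following, with limits in probability.

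- If $m/n^2\to\alpha\in(0,1)$, then $\Lambda(\hat p)$ has an explicit limit, and the numbers $m\hat p_i$ follow the law of the positive part of a Gaussian. The fraction of exact zeros has an explicit limit below $1/2$ (Theorem 1).
- In the same regime, $\min_p\Delta(p)$ has an explicit limit. It is attained by $p^D$ and not by $\hat p$ (Theorem 2).
- If $(1+\varepsilon)n\le m=o(n^2)$, no distribution reduces either loss of uniform sampling by a fixed proportion (Theorem 3).

The proofs use Gordon's inequality [7] in the manner of [8], [9], and equation (10) below is Gardner's formula [10]. The universality argument adapts [11] and [12] to min–max problems. Such arguments apply to matrices of small operator norm and give only approximate feasibility. Both restrictions were recently removed for ellipsoid fitting [13]–[15], which is the closest work in method. Here the constraints are inequalities, and we need the exact primal and dual optimizers rather than a feasibility threshold.

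Section II treats the ORKA, and Section III the exact rate. Section IV discusses systems with fewer rows, Section V gives numerical values, and Section VI concludes.

## II. The Optimized RKA in High Dimension

### A. Notation

Throughout, $n\le m=O(n^2)$ and $h=\sqrt{n/m}$. Constants $c,C>0$ do not depend on $n$, and "w.h.p." means with probability tending to one. Only directions matter, so we take the $a_i$ to be standard Gaussian. The symbols $\gamma,\gamma_i$ denote independent standard normal variables, with distribution function $\Phi$.

Let $\mathbb S$ be the space of traceless symmetric matrices with $\langle X,Y\rangle=\operatorname{tr}XY$. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Put
$$H_i=\frac{I-nb_ib_i^T}{\sqrt2}\in\mathbb S,\qquad Z(p)=\sum_ip_iH_i,\qquad\text{so that}\qquad S(p)=I-\sqrt2\,Z(p).$$

If $Y\in\mathbb S$ has eigenvalues $\lambda_j$, then $(\|a_i\|_2^2/n)\langle H_i,Y\rangle$ has the law of $-\sum_j\lambda_j(\gamma_j^2-1)/\sqrt2$. Since $\|a_i\|_2$ is independent of $b_i$, this gives the first two of the following facts.

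**(F1)** The variable $\langle H_i,Y\rangle$ is centered, has variance $\frac n{n+2}\|Y\|_F^2$, and has subexponential norm at most $C\|Y\|_F$.

**(F2)** Take a fixed number of matrices $V_j\in\mathbb S$ with $\|V_j\|_F\le R$ and $\|V_j\|_{\rm op}\le\eta_n\to0$. The vector $(\langle H_i,V_j\rangle)_j$ is asymptotically Gaussian with covariances $\langle V_j,V_l\rangle$, uniformly in the $V_j$. Indeed, Lyapunov's theorem applies to every linear combination.

**(F3)** Suppose that $m$ independent vectors in $\mathbb R^N$ have length $O(\sqrt N)$ and uniformly subexponential marginals. Then the matrix they form has norm $O(\sqrt m+\sqrt N)$ with probability at least $1-2e^{-c\sqrt N}$ [16, Theorem 1 and Remark 2]. As $\|H_i\|_F^2=n(n-1)/2$, the following event $\mathcal G$ holds w.h.p.:
$$\sum_i\langle H_i,Y\rangle^2\le Cn^2\|Y\|_F^2\quad\text{and}\quad\Big\|\sum_iq_iH_i\Big\|_F\le Cn\|q\|_2\qquad\text{for all }Y,q .$$

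For $w\in\mathbb R^m$, let $w^\uparrow$ be the nondecreasing step function on $(0,1)$ that takes the values $w_i$ on intervals of length $1/m$. Put $|w|=\|w^\uparrow\|$. For a symmetric matrix $Y$, define $Y^\uparrow$ likewise from the $n$ numbers $\sqrt n\lambda_j(Y)$. Norms and inner products of functions are those of $L^2(0,1)$. Then
$$\|Y^\uparrow\|=\|Y\|_F,\qquad\max_{O^TO=I}\langle Y,OVO^T\rangle=\langle Y^\uparrow,V^\uparrow\rangle .$$
Convergence of $Y_n^\uparrow$ in $L^2$ implies $\|Y_n\|_{\rm op}\to0$.

Let $g=\Phi^{-1}$, and let $s$ be the quantile function of the semicircle law on $[-2,2]$. Both have mean zero and norm one.

Countably many statements below hold w.h.p. By diagonalization, there are events $\mathcal E_n\subset\mathcal G$ of probability tending to one on which each of them holds for all large $n$. In limit arguments we take an arbitrary sequence of outcomes in $\mathcal E_n$ and pass freely to subsequences, using Helly's theorem for monotone functions. A limit obtained this way holds in probability, uniformly over the choice of optimizers.

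### B. Good distributions are spread out

Call $p$ *$K$-regular* if $\|Z(p)\|_*\le Knh$. A sequence of distributions is *regular* if one $K$ works for all its terms. We show that regular distributions cannot concentrate on few rows.

Let $d=\lfloor n/2\rfloor$, let $u_i,v_i\in\mathbb R^d$ be disjoint blocks of coordinates of $a_i$, and put $B(q)=\sum_iq_iu_iv_i^T$. For $q\ge0$, let $q'$ be $q$ capped at its $d$-th largest entry. We claim that, for each fixed $q\ge0$,
$$\mathbb P\big(\|B(q)\|_*<cn^{3/2}\|q'\|_2\big)\le2e^{-cn^2}.\tag1$$

Scale so that $\|q'\|_2=1$, which gives $q_i'^2\le1/d$. The singular values $\sigma_1,\dots,\sigma_d$ of the matrix with rows $q_i'u_i^T$ satisfy
$$\mathbb E\sum_j\sigma_j^2=d,\qquad\mathbb E\sum_j\sigma_j^4=d+(d^2+d)\sum_iq_i'^4\le3d .$$
By the Paley–Zygmund inequality, $\sum_j\min(\sigma_j,1)$ has mean at least $3d/32$. It is a $1$-Lipschitz function of $(u_i)$, so it exceeds $d/16$ with probability at least $1-e^{-cn^2}$. In that case at least $d/32$ of the $\sigma_j$ exceed $1/32$.

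Given $(u_i)$, the matrix $B(q)$ has the law of $\Sigma^{1/2}\Gamma$, where $\Gamma$ is standard Gaussian and $\Sigma=\sum_iq_i^2u_iu_i^T\succeq\sum_iq_i'^2u_iu_i^T$. Its nuclear norm thus dominates $\|\Gamma'\|_*/32$, with $\Gamma'$ standard Gaussian of size $\lceil d/32\rceil\times d$. The variable $\|\Gamma'\|_*$ has mean at least $cn^{3/2}$ and is $\sqrt d$-Lipschitz. This proves (1).

Consider the nonnegative vectors with sum at most $2$ whose entries are multiples of $L/m$. There are at most $\exp\big(\frac{2m}L\log(e+eL)\big)$ of them. For a large constant $L$, the lower bound in (1) therefore holds w.h.p. for all of them.

Now let $p$ be $K$-regular and put $q_i=np_i/\|a_i\|_2^2$. W.h.p. all ratios $n/\|a_i\|_2^2$ lie in $[1/2,2]$. Since $B(q)$ is an off-diagonal block of $S(p)-I$, we have $\|B(q)\|_*\le\sqrt2Knh$.

Round $q$ down to a vector $\tilde q$ of the above form. Rounding commutes with capping, so both $\|q-\tilde q\|_2$ and $\|q'-\tilde q'\|_2$ are at most $\sqrt{2L/m}$. On $\mathcal G$, we have $\|B(q-\tilde q)\|_*\le Cn^{3/2}\|q-\tilde q\|_2$. Applying (1) to $\tilde q$ now gives $\|q'\|_2\le C/\sqrt m$.

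Finally, let $J$ index the $d$ largest entries of $q$. By $\mathcal G$ and the triangle inequality, $\|\sum_{i\in J}p_iH_i\|_*\le Cnh$. This matrix has at least $n/2$ eigenvalues equal to $\sum_{i\in J}p_i/\sqrt2$. We have obtained the following.

**Lemma 1.** *For each $K$ there is $C$ such that, w.h.p., every $K$-regular $p$ admits a set $J$ of $\lfloor n/2\rfloor$ rows with*
$$\sum_{i\in J}p_i\le Ch,\qquad\sum_{i\notin J}p_i^2\le C/m .$$

### C. A Gaussian comparison

From here to the end of Section III, $m/n^2\to\alpha>0$ and $\beta=(2\alpha)^{-1/2}$. Let $G$ be a standard Gaussian element of $\mathbb S$. Wigner's theorem and the law of large numbers give
$$\mathbb E\|(G/\sqrt m)^\uparrow-\beta s\|\to0,\qquad\mathbb E\|(\gamma_1,\dots,\gamma_m)^\uparrow-g\|\to0.\tag2$$

Fix $R,W,\varepsilon>0$ and $\eta_n\to0$. Take deterministic nonempty compact sets
$$\mathcal V\subset\{V\in\mathbb S:\|V\|_F\le R,\ \|V\|_{\rm op}\le\eta_n\},\qquad\mathcal W\subset[0,W]^m,$$
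and continuous functions $\psi_1$ on $\mathcal V$ and $\psi_2$ on $\mathcal W$. Let $\chi$ be clipping to $[-T,T]$, and define
$$\mathcal P=\min\max\Big\{\pm\frac1m\sum_iw_i\chi(\langle H_i,V\rangle)+\psi_1(V)+\psi_2(w)\Big\},$$
$$\mathcal A=\min\max\Big\{\frac{\|V\|_F}m\sum_iw_i\gamma_i+|w|\frac{\langle G,V\rangle}{\sqrt m}+\psi_1(V)+\psi_2(w)\Big\}.$$
Either $V$ or $w$ may be the minimizing variable, with the same choice in both lines. Let $\mathcal P^G$ be $\mathcal P$ with the $H_i$ replaced by independent copies $G_i$ of $G$.

Since $|x-\chi(x)|\le x^2/T$, we can fix $T$ so large that removing $\chi$ changes the objective by at most $\varepsilon/8$, uniformly in $V$ and $w$. We require this on $\mathcal G$ for $\mathcal P$, and in expectation for $\mathcal P^G$.

Gordon's inequality [7], [8] concerns a standard Gaussian matrix $\Gamma$, standard Gaussian vectors $\omega,\omega'$ and a scalar $\gamma$, all independent. For compact domains and continuous $\psi$, it says that
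$$\min_x\max_y\{y^T\Gamma x+\gamma\|x\|_2\|y\|_2+\psi(x,y)\}$$
stochastically dominates
$$\min_x\max_y\{\|x\|_2\,\omega^Ty+\|y\|_2\,\omega'^Tx+\psi(x,y)\}.$$
In our case the term containing $\gamma$ is $O(|\gamma|/\sqrt m)$. Hence $\mathbb E\mathcal P^G\ge\mathbb E\mathcal A-\varepsilon/8-o(1)$.

Next we show that $\mathbb E\mathcal P-\mathbb E\mathcal P^G\to0$. In the random term, replace $V$ and $w$ by their nearest points in $\delta$-nets of $\mathcal V$ and $\mathcal W$, for the norms $\|\cdot\|_F$ and $|\cdot|$. These nets have $e^{O(m)}$ points, and the expected error is $O(\delta)+o(1)$ in both models. Optimizing $\psi_1$ and $\psi_2$ within each cell leaves a finite problem $\min_a\max_bU_{ab}$. Its value is within $C_\delta/\lambda$ of
$$F=-\frac1{\lambda m}\log\sum_a\Big(\sum_be^{\lambda mU_{ab}}\Big)^{-1}.$$

Replace the $H_i$ by the $G_i$ one at a time. As a function of $H_i$, the quantity $-\lambda mF$ is a constant plus
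$$\log\mathsf E_a\Big[\big(\mathsf E_{b|a}\,e^{\pm\lambda w_i\chi(\langle H_i,V\rangle)}\big)^{-1}\Big].\tag3$$
Here $(V,w)$ is the pair indexed by $(a,b)$, and $\mathsf E_a,\mathsf E_{b|a}$ are averages under probability measures that do not depend on $H_i$.

The arguments of $1/x$ and $\log x$ lie in $[e^{-\lambda WT},e^{\lambda WT}]$. Approximate these two functions uniformly by polynomials. To any prescribed accuracy, (3) becomes a fixed linear combination of averages of products
$$\prod_{j\le k}e^{\pm\lambda w_i^{(j)}\chi(\langle H_i,V_j\rangle)},$$
with $k$ bounded. These products are uniformly bounded Lipschitz functions of $(\langle H_i,V_j\rangle)_j$. By (F2), each replacement thus changes $\mathbb EF$ by $o(1/m)$, uniformly. Sum over $i$, then let $\lambda\to\infty$ and $\delta\to0$.

Lastly, changing one row changes $\mathcal P$ by at most $2WT/m$. McDiarmid's inequality gives the following.

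**Lemma 2.** *For large $n$, uniformly in $\mathcal V,\mathcal W,\psi_1,\psi_2$, we have $\mathbb P(\mathcal P<\mathbb E\mathcal A-\varepsilon)\le e^{-cm}$, where $c=c(R,W,\varepsilon,\alpha)>0$.*

### D. An inequality for distributions

For $y,w\in L^2(0,1)$, put
$$\Psi_y(w)=\beta\langle s,y\rangle\|w\|-\|y\|\langle g,w\rangle .$$
Our aim is to bound the spectrum of $Z(p)$ in terms of $\Psi$, for all regular $p$ at once.

Fix $K$, $\varepsilon\in(0,1)$, and a continuous nondecreasing $y$ on $[0,1]$ with $\int y=0$. Let $\mathcal V$ consist of the matrices $V$ for which $V^\uparrow$ is obtained by averaging $y$ over the $n$ equal subintervals. Then $\mathcal V\subset\mathbb S$, its elements have $\|V\|_{\rm op}=O(n^{-1/2})$, and $\max_{V\in\mathcal V}\langle Z,V\rangle=\langle Z^\uparrow,y\rangle$.

Fix $W$, a set $J$ of at most $\delta m$ rows, and a nonnegative integer vector $\bar w$ supported on $J$ with sum at most $m$. Condition on the rows in $J$. Apply Lemma 2 with the plus sign, with $w$ minimizing, and with
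$$\mathcal W=\{w\in[0,W]^m:w_J=0\},\qquad\psi_1(V)=\langle Z(\bar w/m),V\rangle,\qquad\psi_2(w)=-\Psi_y(w^\uparrow).$$
The random term does not involve the rows in $J$, so the conditioning is harmless.

In $\mathcal A$, choose the $V\in\mathcal V$ that maximizes $\langle G,V\rangle$. It does not depend on $w$, and it has mean zero by rotational invariance, so $\mathbb E\psi_1(V)=0$. The rearrangement inequality and (2) then give $\mathbb E\mathcal A\ge-o(1)$. Thus, on $\mathcal G$ and outside an event of probability $e^{-cm}$,
$$\langle Z((\bar w+w)/m)^\uparrow,y\rangle\ge\Psi_y(w^\uparrow)-2\varepsilon\qquad\text{for all }w\in\mathcal W.\tag4$$
There are at most $e^{C\delta\log(1/\delta)m}$ pairs $(J,\bar w)$. For a sufficiently small $\delta=\delta(W)$, inequality (4) therefore holds w.h.p. for all of them.

Let $p$ be $K$-regular, and rank the entries of $mp$ in decreasing order. Put $\delta_0=\varepsilon^2$ and $\delta_{j+1}=\min\{\delta(1/\delta_j),\delta_j/2\}$. By Lemma 1, for some $j\le C/\varepsilon^2$, the entries ranked between $\delta_{j+1}m$ and $\delta_jm$ form a vector with $|\cdot|\le\varepsilon$.

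Discard those entries, and round the entries ranked before them down to integers. On $\mathcal G$, this changes $Z(p)$ by $O(\varepsilon)$ in Frobenius norm. The entries ranked after them are at most $1/\delta_j$, so (4) applies. It gives
$$\langle Z(p)^\uparrow,y\rangle\ge\Psi_y(\tilde w^\uparrow)-C\varepsilon,$$
where $\tilde w$ is $mp$ with its largest $\lfloor\delta_jm\rfloor$ entries set to zero.

Suppose now that $(mp_n)^\uparrow\to w$ almost everywhere. Lemma 1 gives $w\in L^2$. It also gives uniform integrability, so $\int w=1$. Along a subsequence with $j$ constant, $\tilde w_n^\uparrow$ converges in $L^2$ to the increasing rearrangement of $w\mathbf 1_{(0,1-\delta_j)}$. This tends to $w$ as $\varepsilon\to0$.

Since $Z(p_n)^\uparrow$ is bounded in $L^1$, it suffices to treat a countable, uniformly dense set of functions $y$. We arrive at the following.

**Lemma 3.** *On $\mathcal E_n$, let $p_n$ be regular with $(mp_n)^\uparrow\to w$ a.e. Then $w\in L^2$, $\int w=1$, and*
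$$\liminf\langle Z(p_n)^\uparrow,y\rangle\ge\Psi_y(w)$$
*for every continuous nondecreasing $y$ on $[0,1]$ with $\int y=0$.*

### E. An inequality for dual matrices

A nonzero nondecreasing $y\in L^2$ with $\int y=0$ has $\langle s,y\rangle>0$. We may therefore define a real number $\mu(y)$ by
$$\big\|(\mu(y)+\|y\|g)_+\big\|=\beta\langle s,y\rangle.\tag5$$
We show that $\mu$ bounds $\min_i\langle H_i,Y\rangle$, even when $Y$ has large eigenvalues.

Let $Y\in\mathbb S$ with $\|Y\|_F\le R$, and put $k=\lceil\sqrt n\rceil$. Let $E$ be spanned by eigenvectors for the $k$ eigenvalues of largest modulus. Write $Y=L+V$, where $V$ is the traceless part of $Y$ on $E^\perp$, extended by zero. Then $L$ is a multiple of the identity on $E^\perp$, and
$$\|Y\|_F^2=\|L\|_F^2+\|V\|_F^2,\qquad\|V\|_{\rm op}\le2R/\sqrt k .$$

Take $1/n$-nets of the subspaces $E$ and of the matrices $L$ for each $E$. Together they have $\exp(O(nk\log n))=e^{o(m)}$ elements. Rotating $Y$ slightly and rounding $L$ places $(E,L)$ in this family. It changes $Y$ and $L$ by $O(1/n)$ in Frobenius norm and preserves the spectrum of $V$.

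Fix $(E,L)$ in the family, a number $\tau$, and a continuous $f:\mathbb R^2\to[0,W]$. Condition on the projections $\Pi_Eb_i$. These determine $\xi_i=\langle H_i,L\rangle$. The directions of the projections onto $E^\perp$ remain independent and uniform. They define matrices $H_i'$ in dimension $n-k$, with
$$\langle H_i,V\rangle=c_i\langle H_i',V\rangle,\qquad c_i=\frac{n(1-\|\Pi_Eb_i\|_2^2)}{n-k}.$$

On $\mathcal G$, the matrix $\frac nm\sum_ib_ib_i^T$ has bounded operator norm. Hence $\frac1m\sum_i|c_i-1|=O(k/n)$, uniformly in $E$. Since $|\chi(c_ix)-\chi(x)|\le T|c_i-1|$, the factors $c_i$ are negligible in $\mathcal P$.

Apply Lemma 2 to the $H_i'$, with the minus sign. Let $V$ minimize over all traceless matrices on $E^\perp$ satisfying the above norm bounds, let $\mathcal W=[0,W]^m$, and put
$$\psi_2(w)=\frac1m\sum_iw_i(\tau-\xi_i),\qquad\psi_1(V)=\beta(\mathbb Ef^2)^{1/2}\langle s,V^\uparrow\rangle-\mathbb E\big[f\cdot(\tau-\xi+\|V\|_F\gamma)\big].$$
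Here $f=f(\xi,\gamma)$, where $\xi$ has the unconditional law of $\xi_i$ and is independent of $\gamma$. The function $V^\uparrow$ is formed in dimension $n-k$.

In $\mathcal A$, choose $w_i=f(\xi_i,\gamma_i)$. Consider the averages over $i$ of
$$\mathbb E_\gamma f(\xi_i,\gamma)^2,\qquad(\tau-\xi_i)\,\mathbb E_\gamma f(\xi_i,\gamma),\qquad\mathbb E_\gamma[\gamma f(\xi_i,\gamma)].$$
By (F1) and Bernstein's inequality, they are within any prescribed distance of their means, except with probability $e^{-cm}$. When they are, (2) shows that the conditional expectation of $\mathcal A$ is at least $-\varepsilon$ for large $n$.

Take a union bound over $(E,L)$, and use $\mathcal G$ to undo the clipping and the rounding. W.h.p., for every $Y$ as above,
$$\frac Wm\sum_i(\tau-\langle H_i,Y\rangle)_+\ge\mathbb E\big[f\cdot(\tau-\xi+\|V\|_F\gamma)\big]-\beta(\mathbb Ef^2)^{1/2}\langle s,V^\uparrow\rangle-3\varepsilon.\tag6$$

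Now take a sequence $Y_n$ such that $\|Y_n\|_F\to\ell\in(0,\infty)$, $Y_n^\uparrow\to y$ a.e., and $\liminf\min_i\langle H_i,Y_n\rangle\ge\tau\ge0$. The matrix $V_n$ arises by deleting $o(n)$ eigenvalues and shifting the rest by $O(\sqrt k/n)$. Hence $V_n^\uparrow\to y$ a.e. and weakly in $L^2$.

Along a subsequence, $\|V_n\|_F\to r\ge\|y\|$. By (F1), we may also assume that the laws of $\xi$ converge, with their moments, to a centered law of variance $\ell^2-r^2$.

Use (6) for rational numbers increasing to $\tau$, so that its left side vanishes. Let $f$ approach $(\tau-\xi+r\gamma)_+$ through the countable family $\min\{(\tau'-\xi+r'\gamma)_+,W\}$ with rational parameters. This yields
$$\big(\mathbb E(\tau-\xi+r\gamma)_+^2\big)^{1/2}\le\beta\langle s,y\rangle .$$

The variable $\tau-\xi+r\gamma$ has nonnegative mean and variance $\ell^2>0$. The left side is therefore positive, and $y\ne0$. By Jensen's inequality, the left side is at least $\|(\tau+\|y\|g)_+\|$. The inequality is strict unless $\xi=0$ and $r=\|y\|$, because $x\mapsto\mathbb E(x+\|y\|\gamma)_+^2$ is strictly convex. In the exceptional case $\ell=\|y\|$, so weak convergence is strong convergence. This proves the following.

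**Lemma 4.** *On $\mathcal E_n$, let $Y_n\in\mathbb S$ satisfy $\|Y_n\|_F\to\ell\in(0,\infty)$, $Y_n^\uparrow\to y$ a.e., and $\liminf\min_i\langle H_i,Y_n\rangle\ge\tau\ge0$. Then $y\neq0$ and $\tau\le\mu(y)$. If $\tau=\mu(y)$, then $Y_n^\uparrow\to y$ in $L^2$.*

### F. The limiting problem

Assume $\alpha\in(0,1)$ from here to the end of Section III. If $w\ge0$ and $\int w=1$, then (5) and the Cauchy–Schwarz inequality give
$$\Psi_y(w)\ge\mu(y),\quad\text{with equality exactly when }w\propto(\mu(y)+\|y\|g)_+.\tag7$$

For $\theta\in[-2,2)$, let $x_\theta=(s-\theta)_+$, let $\sigma_\theta$ be its standard deviation, and let $c_\theta=\langle s,x_\theta\rangle$. Consider the equations
$$\|(\kappa+g)_+\|=\beta c_\theta/\sigma_\theta,\tag8$$
$$2\alpha\,\Phi(\kappa)=c_\theta.\tag9$$
Equation (8) defines a continuous function $\kappa(\theta)$. Its value $\kappa_0=\kappa(-2)=\mu(s)$ solves
$$\mathbb E(\kappa_0+\gamma)_+^2=\frac1{2\alpha},\tag{10}$$
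and $\kappa_0>0$ because $\alpha<1$.

We first check that (8) and (9) have a common solution. Since $\mathbb E(\kappa+\gamma)_+^2=\Phi(\kappa)+\kappa\,\mathbb E(\kappa+\gamma)_+$, we have $2\alpha\Phi(\kappa_0)<1=c_{-2}$.

As $\theta\to2$, we have $c_\theta/\sigma_\theta\to0$, so $\kappa(\theta)$ has a first zero. At that point $\alpha=c_\theta^2/\sigma_\theta^2$. Moreover $c_\theta-\sigma_\theta^2=\operatorname{Cov}(\min(s,\theta),x_\theta)>0$, so $2\alpha\Phi(0)=\alpha>c_\theta$ there. By continuity, there is a solution with $\theta\in(-2,2)$ and $\kappa>0$.

For any solution with $\theta\in(-2,2)$, put
$$y_*=\frac{x_\theta}{\int x_\theta}-1,\qquad w_*=\frac{(\kappa+g)_+}{\int(\kappa+g)_+},\qquad\tau_*=\kappa\|y_*\|=\frac{\kappa\sigma_\theta}{\int x_\theta}.$$
By (7) and (8), $\mu(y_*)=\Psi_{y_*}(w_*)=\tau_*$. The gradient of $y\mapsto\Psi_y(w_*)$ at $y_*$ is
$$z_*=\beta\|w_*\|\,s-\frac{\langle g,w_*\rangle}{\|y_*\|}\,y_* .$$

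Since $\langle g,(\kappa+g)_+\rangle=\Phi(\kappa)$, equations (8) and (9) show that $s$ and $-x_\theta$ have the same coefficient in $z_*$. Thus $z_*$ is a constant minus $\beta\|w_*\|(\theta-s)_+$. We have $\int z_*=0$ and $\langle z_*,1+y_*\rangle=\tau_*$, and $1+y_*$ vanishes where $s<\theta$. Hence the constant is $\tau_*$:
$$z_*=\tau_*-\beta\|w_*\|(\theta-s)_+ .$$

For every nonzero nondecreasing $y\ge-1$ in $L^2$ with mean zero, it follows that
$$\mu(y)\le\Psi_y(w_*)\le\langle z_*,y\rangle=\langle z_*,1+y\rangle\le\tau_*.\tag{11}$$
Equality in the second step forces $y$ to be a positive multiple of $y_*$. Equality in the last step forces $y=-1$ where $s<\theta$. So $y_*$ is the unique maximizer of $\mu$ on this set, and the solution $(\theta,\kappa)$ is unique.

The first two steps of (11) also apply to $y=s$, which is not a multiple of $y_*$. This gives
$$\kappa_0<\langle z_*,s\rangle\le\|z_*\|=:\zeta.\tag{12}$$

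### G. The solution of the SDP

Put $\tau_n=\Lambda(\hat p)/\sqrt2=\sqrt n\,\lambda_{\max}(Z(\hat p))$. Write positive semidefinite matrices of trace one as $I/n+Y/\sqrt n$. The minimax theorem gives
$$\tau_n=\max_{Y\in\mathbb S,\ Y^\uparrow\ge-1}\ \min_i\langle H_i,Y\rangle\ge0 .$$
Let $Y_n$ be a maximizer.

The norms $\|Y_n\|_F$ are bounded. Otherwise $(Y_n/\|Y_n\|_F)^\uparrow$ would have a subsequential limit that is nonnegative with mean zero, hence zero, contrary to Lemma 4. Also $\tau_n\le C\|Y_n\|_F$ on $\mathcal G$. Lemma 4 and (11) now give $\limsup\tau_n\le\tau_*$.

Since $Z(\hat p)$ is traceless, $\|Z(\hat p)\|_*\le2\sqrt n\,\tau_n$, so $\hat p$ is regular. Moreover,
$$\tau_n\ge\langle Z(\hat p)^\uparrow,1+y_*\rangle=\langle Z(\hat p)^\uparrow,y_*\rangle.\tag{13}$$
Along any subsequence on which $(m\hat p)^\uparrow\to w$ a.e., Lemma 3 and (7) give $\liminf\tau_n\ge\Psi_{y_*}(w)\ge\tau_*$.

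Hence $\tau_n\to\tau_*$ and $w=w_*$. By Scheffé's lemma, $(m\hat p)^\uparrow\to w_*$ in $L^1$. The equality cases of (11) and Lemma 4 also give $Y_n^\uparrow\to y_*$ in $L^2$.

It remains to count the exact zeros. The function $w_*$ vanishes on a set of measure $\Phi(-\kappa)$. So the fraction of zeros of $\hat p$ is at most $\Phi(-\kappa)+o(1)$ w.h.p.

For the reverse bound, let $N_0$ be the number of rows that have probability zero in every maximizer. Delete row $i$, and let $Y',\tau'$ be a dual solution and the value for the remaining rows. If $\langle H_i,Y'\rangle>\tau'$, then $Y'$ is also optimal for the full problem. Complementary slackness then forces $\hat p_i=0$ for every maximizer.

The results above apply to $m-1$ rows, so $\tau'\to\tau_*$, $\|Y'\|_F\to\|y_*\|$ and $\|Y'\|_{\rm op}\to0$ in probability. As $H_i$ is independent of $(Y',\tau')$, fact (F2) gives $\mathbb P(\langle H_i,Y'\rangle>\tau')\to\Phi(-\kappa)$. Thus $\mathbb EN_0/m\ge\Phi(-\kappa)-o(1)$. Combined with the upper bound, this forces $N_0/m\to\Phi(-\kappa)$ in probability. We have proved the first main result.

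**Theorem 1.** *Let the $b_i$ be independent and uniform on the sphere, and let $m/n^2\to\alpha\in(0,1)$. Equations (8) and (9) have a unique solution $(\theta,\kappa)\in(-2,2)\times\mathbb R$, and $\kappa>0$. The following limits hold in probability, uniformly over all ORKA distributions $\hat p$.*

1. *The loss $\Lambda(\hat p)$ tends to $\sqrt2\,\tau_*=\sqrt2\,\kappa\sigma_\theta/\int x_\theta$.*
2. *The empirical law of $m\hat p_1,\dots,m\hat p_m$ tends, in the $1$-Wasserstein distance, to the law of $(\kappa+\gamma)_+/\mathbb E(\kappa+\gamma)_+$.*
3. *The fraction of indices with $\hat p_i=0$ tends to $\Phi(-\kappa)$.*

**Remark 1.** In [3], sparsity of $\hat p$ was predicted by analogy with $\ell_1$ minimization. Theorem 1 confirms that a positive fraction of the rows is discarded. It also shows that, for every $\alpha\in(0,1)$, more than half of the rows are kept. ∎

## III. The Best Mean-Square Rate

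On symmetric matrices, define the self-adjoint operator
$$\mathcal L_pX=n\Big(X-\sum_ip_iP_iXP_i\Big)=SX+XS-n\sum_ip_i(b_i^TXb_i)\,b_ib_i^T,$$
where $S=S(p)$. Then $\Delta(p)=n(1-\lambda_{\min}(\mathcal L_p))$.

### A. Lower bounds on the loss

By Jensen's inequality, $\langle X,\mathcal L_pX\rangle\le2\operatorname{tr}SX^2-(\operatorname{tr}SX)^2/n$. Insert $S=I-\sqrt2Z$ and $X=I+\sqrt2V$ with $V\in\mathbb S$. The right side is at most
$$n+4\|V\|_F^2-4\langle Z,V\rangle-4\sqrt2\operatorname{tr}ZV^2,$$
while $\|X\|_F^2=n+2\|V\|_F^2$. Therefore, for any $m$ and $p$,
$$\Big(1+\frac{2\|V\|_F^2}n\Big)\Delta(p)\ge4\langle Z,V\rangle-2\|V\|_F^2-6\|Z\|_*\|V\|_{\rm op}^2.\tag{14}$$

Taking $V$ to be the traceless part of $h\operatorname{sign}(Z)$ gives
$$(1+2h^2)\Delta(p)\ge(4h-24h^2)\|Z\|_*-2nh^2.\tag{15}$$
So if $h\to0$, every sequence with $\Delta(p)=O(n^2/m)$ is regular. In the present regime, this covers all sequences with bounded $\Delta$.

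For a regular sequence and a function $y$ as in Lemma 3, choose the best $V$ in the set $\mathcal V$ of Section II-D. Then (14) becomes
$$\Delta(p)\ge4\langle Z(p)^\uparrow,y\rangle-2\|y\|^2-o(1).\tag{16}$$
Lemma 3 and (7) give
$$\liminf\langle Z(p)^\uparrow,s\rangle\ge\kappa_0.\tag{17}$$
Taking $y=\kappa_0s$ in (16) shows that $\liminf\min_p\Delta(p)\ge2\kappa_0^2$.

For the ORKA we can say more. Apply Lemma 3 to $y_*+\varepsilon z_*$, which is continuous and nondecreasing with mean zero. By Theorem 1,
$$\liminf\langle Z(\hat p)^\uparrow,y_*+\varepsilon z_*\rangle\ge\Psi_{y_*+\varepsilon z_*}(w_*)=\tau_*+\varepsilon\zeta^2+O(\varepsilon^2).$$
Subtract (13), divide by $\varepsilon$, and let $\varepsilon\to0$. This gives $\liminf\langle Z(\hat p)^\uparrow,z_*\rangle\ge\zeta^2$. Then (16) with $y=z_*$ gives $\liminf\Delta(\hat p)\ge2\zeta^2$.

### B. The spectrum of the D-optimal design

First let $Z_F$ be the point of least Frobenius norm in the convex hull of the $H_i$. Then $\langle H_i,Z_F\rangle\ge\|Z_F\|_F^2$ for every $i$. By (5) and the Cauchy–Schwarz inequality, $\mu(y)\le\kappa_0\|y\|$. Lemma 4, applied to $Z_F/\|Z_F\|_F$ when $Z_F\neq0$, thus gives $\limsup\|Z_F\|_F\le\kappa_0$.

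The corresponding distribution is regular, so (17) forces $Z_F^\uparrow\to\kappa_0s$ in $L^2$. In particular, $\|Z_F\|_{\rm op}\to0$.

Let $\varphi(x)=-\log(1-\sqrt2x)-\sqrt2x$. Then $\varphi(x)=x^2+O(|x|^3)$ near zero, and $\varphi(x)\ge c\min(x^2,|x|)$ on its domain. Also $-\log\det S(p)=\operatorname{tr}\varphi(Z(p))$. For $Z=Z(p^D)$, optimality gives
$$\operatorname{tr}\varphi(Z)\le\operatorname{tr}\varphi(Z_F)=\kappa_0^2+o(1).$$
Hence $\|Z\|_F$ is bounded, and $p^D$ is regular.

Write $Z^\uparrow=z'+z''$, where $z''$ consists of the steps coming from eigenvalues of modulus above $n^{-1/4}$. These steps have total length $O(n^{-1/2})$, so $\langle z'',s\rangle\to0$. By (17), $\liminf\langle z',s\rangle\ge\kappa_0$. On the other hand,
$$(1-o(1))\|z'\|^2+c\|z''\|^2\le\kappa_0^2+o(1).$$
Together these imply
$$Z(p^D)^\uparrow\to\kappa_0s\ \text{ in }L^2,\qquad\|Z(p^D)\|_{\rm op}\to0.\tag{18}$$

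### C. The rate of the D-optimal design

Write $p=p^D$. We first show that the second smallest eigenvalue $\lambda_2$ of $\mathcal L_p$ is at least $1+c$.

Put $k_{ij}=n(b_i^Tb_j)^2$. The operator $X\mapsto n\sum_ip_i(b_i^TXb_i)b_ib_i^T$ has the same nonzero eigenvalues as the kernel $(k_{ij})$ on $L^2(p)$. The row sums of this kernel are $\sum_jp_jk_{ij}=b_i^TSb_i=1+o(1)$.

Fix a small $\eta>0$. By Hoeffding's inequality, w.h.p. every $i$ has at most $2\sqrt\eta\,m$ indices $j$ with $k_{ij}<\eta$. By Lemma 1, any $4\sqrt\eta\,m$ rows have total probability at most $C\eta^{1/4}+o(1)$, which is below $1/2$ for small $\eta$. Hence
$$\sum_jp_j\min(k_{ij},k_{lj})\ge\eta/2\qquad\text{for all }i,l.$$

For $f$ with mean zero and norm one in $L^2(p)$, it follows that
$$\eta\le\sum_{i,l,j}p_ip_lp_j\min(k_{ij},k_{lj})(f_i-f_l)^2\le4\sum_{i,j}p_ip_jk_{ij}(f_i-f_j)^2 .$$
Expanding the last square gives $\sum_{i,j}p_ip_jk_{ij}f_if_j\le1-\eta/8+o(1)$. This bounds the second largest eigenvalue of the kernel. All eigenvalues of $X\mapsto SX+XS$ are $2+o(1)$, so $\lambda_2\ge1+\eta/8-o(1)$.

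The Kiefer–Wolfowitz conditions [17] state that $b_i^TS^{-1}b_i=1$ whenever $p_i^D>0$. They give the exact identity
$$\mathcal L_pS^{-1}=2I-S=S^{-1}-2Z^2S^{-1}.$$
By (18), the unit vector $X=S^{-1}/\|S^{-1}\|_F$ therefore satisfies
$$\nu:=\langle X,\mathcal L_pX\rangle=1-\frac{2\kappa_0^2+o(1)}n,\qquad\|\mathcal L_pX-\nu X\|_F^2\le\frac{4\|Z^2S^{-1}\|_F^2}{\|S^{-1}\|_F^2}=o(1/n).$$

Temple's inequality states that, for $\nu<\lambda_2$,
$$\lambda_{\min}(\mathcal L_p)\ge\nu-\frac{\|\mathcal L_pX-\nu X\|_F^2}{\lambda_2-\nu}.$$
Thus $\Delta(p^D)\to2\kappa_0^2$. Together with Section III-A and (12), this gives the second main result.

**Theorem 2.** *Under the assumptions of Theorem 1, let $\kappa_0$ solve (10). Then, in probability,*
$$\min_p\rho(p)=1-\frac1n+\frac{2\kappa_0^2+o(1)}{n^2},$$
*and the rate of every D-optimal design has the same expansion. In contrast, every ORKA distribution satisfies*
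$$\rho(\hat p)\ge1-\frac1n+\frac{2\zeta^2-o(1)}{n^2},$$
*where $\zeta>\kappa_0$ is defined in (12).*

**Remark 2.** The two criteria rank the designs in opposite orders. The ORKA minimizes $\Lambda$, which depends on the extreme eigenvalue of $Z$. The exact loss $\Delta$ responds to the sum of squares of the eigenvalues. By (18), the D-optimal design has $\Lambda(p^D)\ge2\sqrt2\kappa_0-o(1)$. ∎

**Remark 3.** For $\alpha>1$ there is nothing to compare. If zero were outside the convex hull of the $H_i$, a separating matrix and Lemma 4 would give $\mu(y)\ge0$ for some $y\ne0$. By (5), this requires $\alpha\le1$. So w.h.p. both designs have $S=I$, and both losses vanish. ∎

## IV. Further Discussions

We now compare with the uniform distribution $p^U$. Passing to subsequences, assume that $h$ tends to a limit in $[0,1)$. All estimates in this section hold in probability.

Let $S_0=nA^TA/\|A\|_F^2$ for the Gaussian matrix $A$. This is $S(p^0)$ for the distribution $p^0$ of [1], and $mp_i^0\to1$ uniformly in $i$. We use three standard facts about Wishart matrices [18], [19]:

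- The spectrum of $S_0$ lies within $o(h)$ of $[(1-h)^2,(1+h)^2]$.
- For each $\varepsilon>0$, the spectral projection $\Pi_\varepsilon$ onto eigenvalues below $(1-h)^2+\varepsilon h$ has rank at least $c_\varepsilon n$.
- We have $\|S_0-I\|_F^2\sim nh^2$.

Moreover, $A^TA/m-S(p^U)=\frac1m\sum_i(\|a_i\|_2^2-n)b_ib_i^T$. The matrix Bernstein inequality, applied conditionally on the $b_i$, gives $\|S_0-S(p^U)\|_{\rm op}=o(h)$. Hence the three facts also hold for $S(p^U)$, and
$$\Lambda(p^U)\sim\sqrt n\,(2h-h^2).\tag{19}$$

Suppose that $h\to0$, and write $\mathcal L_{p^U}$ in blocks along $I/\sqrt n$ and $\mathbb S$. The first diagonal block is $1$. Since $\mathcal L_pI=S(p)$, the off-diagonal block has squared norm $\|S(p^U)-I\|_F^2/n\sim h^2$. By (F3), the second diagonal block is twice the identity, up to $o(1)$ in norm. A Schur complement gives
$$\Delta(p^U)\sim nh^2=n^2/m.\tag{20}$$

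Now assume $m=o(n^2)$. Let $X=f(S_0)$, where $f$ may depend on the eigenvalues $\lambda_j$ of $S_0$. The left singular vectors of $A$ are uniformly distributed and independent of $A^TA$. Given $S_0$, the variable $b_i^TXb_i$ therefore has the law of
$$\frac{\sum_j\lambda_jf(\lambda_j)\gamma_j^2}{\sum_j\lambda_j\gamma_j^2}.$$

Put $d_i=b_i^TXb_i-\operatorname{tr}(S_0X)/n$. By Bernstein's inequality, $d_i$ has conditional second moment $O(\|X\|_{\rm op}^2/n)$, and $\max_i|d_i|=O(\|X\|_{\rm op}\sqrt{\log n/n})$. Lemma 1 then gives, uniformly over $K$-regular $p$,
$$\sum_ip_i|d_i|=O\big(n^{-1/2}+h\sqrt{\log n/n}\big)\|X\|_{\rm op}=o(h)\|X\|_{\rm op}.\tag{21}$$

*The loss $\Lambda$.* Since $\Lambda(\hat p)\le\Lambda(p^U)$, the distribution $\hat p$ is regular. Taking $X=\Pi_\varepsilon$ in (21) gives
$$\lambda_{\min}(S(\hat p))\le\frac{\operatorname{tr}S(\hat p)\Pi_\varepsilon}{\operatorname{tr}\Pi_\varepsilon}\le(1-h)^2+\varepsilon h+o(h).$$
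Thus $\Lambda(\hat p)\sim\Lambda(p^U)$.

*The loss $\Delta$ when $h\to0$.* A minimizer $p$ of $\Delta$ is regular, by (15) and (20). Take $X=I+D$ with $D=I-S_0$. Then
$$\langle X,\mathcal L_pX\rangle=n\sum_ip_i\big(2b_i^TX^2b_i-(b_i^TXb_i)^2\big)\le n+2n\sum_ip_i\,b_i^T(D+D^2)b_i.\tag{22}$$
Since $\operatorname{tr}S_0(D+D^2)=-\operatorname{tr}D^3=O(nh^3)$, estimate (21) bounds this by $n+o(nh^2)$. As $\|X\|_F^2=n+(1+o(1))nh^2$, we obtain $\Delta(p)\ge(1-o(1))nh^2$, which matches (20).

*The loss $\Delta$ when $h$ has a positive limit.* Let $\nu_0\in(0,2\lambda_{\min}(S_0))$ solve $\operatorname{tr}S_0^2(2S_0-\nu_0I)^{-1}=n$. For small $\varepsilon>0$, put
$$\nu=\min\{\nu_0,\,2\lambda_{\min}(S_0)-\varepsilon\},\qquad Q=S_0(2S_0-\nu I)^{-1}.$$
Then $I/2\preceq Q\preceq(C/\varepsilon)I$ and $\operatorname{tr}S_0Q\le n$. The bound on $\max_i|d_i|$ gives
$$\mathcal L_{p^0}Q\succeq2S_0Q-(1+o(1))S_0\succeq(\nu-o(1))Q .$$
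The map $X\mapsto\sum_ip_i^0P_iXP_i$ preserves the semidefinite order, so $\lambda_{\min}(\mathcal L_{p^0})\ge\nu-o(1)$. The same bound holds for $p^U$, because $\mathcal L_p$ is a combination of positive semidefinite operators with coefficients $p_i$.

Conversely, for every $p$ and every bounded $X=f(S_0)$, the identity in (22) gives
$$\langle X,\mathcal L_pX\rangle=2\operatorname{tr}S_0X^2-(\operatorname{tr}S_0X)^2/n+o(n).$$
Take $X=Q$ if $\nu=\nu_0$, and $X=\Pi_\varepsilon$ otherwise. In both cases $\lambda_{\min}(\mathcal L_p)\le\nu+3\varepsilon+o(1)$. Hence $\min_p\Delta(p)\ge\Delta(p^U)-o(n)$. Finally, (14) with $V$ a small multiple of $Z(p^U)$ gives $\Delta(p^U)\ge cn$.

These cases together give the last result.

**Theorem 3.** *Let the $b_i$ be independent and uniform on the sphere, with $\liminf m/n>1$ and $m=o(n^2)$. Then, in probability,*
$$\frac{\min_p\Lambda(p)}{\Lambda(p^U)}\to1,\qquad\frac{\min_p\Delta(p)}{\Delta(p^U)}\to1 .$$

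## V. Numerical Illustration

The experiment in [3] has $m=200$ and $n=20$, which corresponds to $\alpha=1/2$. Solving (8)–(10) at this value gives
$$\theta\approx-0.344,\qquad\kappa\approx0.369,\qquad\tau_*\approx0.414,\qquad\zeta\approx0.665,\qquad\kappa_0\approx0.471 .$$
The resulting asymptotic losses are as follows. They come from the formulas above, not from simulation.

| Distribution | Loss in the bound, $\Lambda$ | Loss in the exact rate, $\Delta$ |
|---|---|---|
| Uniform | $2.83$ | $2$ |
| ORKA | $0.586$ (optimal) | at least $0.88$ |
| D-optimal | at least $1.33$ | $0.443$ (optimal) |

The limiting fraction of zeros is $\Phi(-\kappa)\approx0.356$, or about 71 rows out of 200. The number reported in [3] is 68.

In that experiment the ORKA was faster than the method based on D-optimality. That method was stopped after ten iterations of the design algorithm, whereas Theorem 2 concerns the exact D-optimal design and large $n$.

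## VI. Conclusion

For independent, uniformly distributed row directions, this note has determined the asymptotic benefit of optimizing the row probabilities. When $(1+\varepsilon)n\le m=o(n^2)$, uniform sampling is already asymptotically optimal. When $m/n^2\to\alpha\in(0,1)$, two scalar equations give the value of the SDP, the law of its solution and its sparsity. In that regime the D-optimal design attains the best mean-square rate up to $o(n^{-2})$, and the SDP solution does not. Whether the lower bound $2\zeta^2$ on the loss $\Delta(\hat p)$ is sharp is left open.
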